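# A Short Proof of the Minimax Rate for Nonsmooth Regression via Fractional Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Shi, Balasubramanian and Polonik: regression on graph Laplacian eigenvectors has in-sample mean-squared error of order $n^{-2s/(2s+d)}$ over a fractional Sobolev ball of order $s\in(0,1)$. We mollify the regression function and bound one graph eigenvalue by chaining along line segments. No continuum eigenproblem, optimal transport or eigenvector perturbation is needed. The proof gives a finite-sample probability bound, which implies the published one and remains informative where that one is vacuous. When $2s<d$, our failure probability contains a polynomial term, and we show that this term is sharp.

## 1 Introduction

Laplacian eigenmaps turn a sample of covariates into an orthogonal basis in which a regression function can be fitted by least squares. Consider the model
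$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with density $g$ on $\mathcal X\subset\mathbb R^d$, and the $\xi_i$ are i.i.d. $N(0,1)$ and independent of the design. Principal Component Regression using Fractional Laplacian Eigenmaps (PCR-FLE) projects the responses onto the first $K$ Laplacian eigenvectors of an $\epsilon$-neighborhood graph. Theorem 3.1 of Shi et al. (2025) states that it attains the rate $n^{-2s/(2s+d)}$ when $f$ belongs to $H^s(\mathcal X)$, $0<s<1$.

Their argument controls the bias through a fractional power of the graph Laplacian, which leads them to compare every graph eigenvector with a continuum eigenfunction. We instead write $f=u+(f-u)$, where $u$ is the mollification of $f$ at scale $K^{-1/d}$. The ordinary graph energy controls the bias of $u$. The bias of $f-u$ is at most its squared empirical norm, an average of i.i.d. variables in which the graph plays no part.

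Our contributions are the following.

- In Theorem 3.1, we prove the error bound for every sample size and every Sobolev radius, over the whole bandwidth range of Shi et al. (2025). The graph estimates use only that balls of radius of order $\epsilon$ contain of order $n\epsilon^d$ points. No result about graph Laplacians is imported. Their theorem follows as Corollary 3.2.
- In Theorem 3.5, we show that the polynomial term in our failure probability cannot be reduced. Consequently, the phrase "for $n$ large enough" in their theorem can be made uniform over all Sobolev radii if and only if $2s\ge d$.

### 1.1 Literature review

Laplacian eigenmaps are due to Belkin and Niyogi (2003). Green et al. (2023) obtained minimax regression rates for integer $s$. We take from them the graph-level bias–variance decomposition, the bound on the bias by an energy divided by an eigenvalue, and the insight that eigenvector convergence is unnecessary. Rosa and Rousseau (2024) treated Hölder functions on manifolds, up to logarithmic factors. They also pass through a smoothed approximant, which they build from the graph heat semigroup.

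The closest work is Shi et al. (2025), which contains the only earlier argument for this theorem known to us. It combines Weyl's law, two-sided eigenvalue estimates, pointwise consistency of the graph Laplacian, regularity of eigenfunctions and spectral-gap perturbation bounds. The eigenvalue estimate is Lemma 2 of Green et al. (2021), which builds on the discrete-to-continuum comparisons of Burago et al. (2014) and Calder and García Trillos (2022). Our Lemma A.2 is a direct proof of the part of that estimate which is needed here. Related Poincaré inequalities on geometric graphs appear in García Trillos et al. (2025), Divol (2026), and Mercer and van Gennip (2026).

The individual devices we use are classical. Splitting a function by mollification is the usual $K$-functional estimate of interpolation theory. Bounding an eigenvalue by imposing zero averages on cubes is the idea behind Neumann bracketing. Cutting a translation into short steps is standard for nonlocal energies; see Bourgain et al. (2001). Our tail bound uses truncation in the manner of Fuk and Nagaev (1971), and the Fourier proof of exponential integrability of the kind found by Trudinger (1967). For linear Monte Carlo quadrature, Kunsch (2023) showed with bump functions that low Sobolev smoothness forces polynomial tails. Theorem 3.5 is an analogue for regression.

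## 2 Preliminaries and Methodology

### 2.1 The Laplacian matrix of the $\epsilon$-neighborhood graph

Given a kernel $\eta$ and a bandwidth $\epsilon>0$, set
$$w_{ij}=\eta\Big(\frac{|X_i-X_j|}{\epsilon}\Big)\mathbf 1_{|X_i-X_j|\le\epsilon},\qquad (Lv)_i=\frac1{n\epsilon^{d+2}}\sum_{j=1}^n w_{ij}(v_i-v_j).$$
Write $\langle v,v'\rangle_n=n^{-1}\sum_i v_iv_i'$, with norm $\|\cdot\|_n$. The graph energy is
$$\mathcal E(v):=\langle Lv,v\rangle_n=\frac1{2n^2\epsilon^{d+2}}\sum_{i,j}w_{ij}(v_i-v_j)^2 .$$
In such expressions, a function stands for its vector of values at $X_1,\dots,X_n$.

### 2.2 The PCR-FLE estimator

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. Let $\Pi$ be the orthogonal projection onto the span of the first $K$ eigenvectors, with ties broken by any measurable rule that depends only on the design. The estimator is
$$\hat f=\Pi Y .$$
The matrices $L^s$ and $L$ have the same eigenvectors in the same order, so taking the fractional power does not change $\Pi$. For $K<n$, expanding in eigenvectors gives
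$$\lambda_{K+1}\|(I-\Pi)v\|_n^2\le\mathcal E(v),\qquad v\in\mathbb R^n. \tag{1}$$

### 2.3 Fractional Sobolev spaces

For $0<s<1$ and an open set $O\subset\mathbb R^d$, define
$$|f|_{H^s(O)}^2=\int_O\int_O\frac{|f(y)-f(z)|^2}{|y-z|^{d+2s}}\,dy\,dz,\qquad \|f\|_{H^s(O)}^2=\|f\|_{L^2(O)}^2+|f|_{H^s(O)}^2 .$$
The ball $H^s(\mathcal X;M)$ consists of the functions with $\|f\|_{H^s(\mathcal X)}\le M$.

Let $\mathcal X$ be bounded and open with Lipschitz boundary. We use four textbook facts. For (F1), see Adams and Fournier (2003, Chapter 4). For (F2), (F3) and the identity in (F4), see Di Nezza et al. (2012, Lemma 5.3, Theorems 5.4 and 6.5, Proposition 3.4).

- **(F1) Cone property.** There is a bounded convex circular cone with nonempty interior such that every $x\in\mathcal X$ is the vertex of a congruent copy $\Gamma_x\subset\mathcal X$.
- **(F2) Extension.** Every $f\in H^s(\mathcal X)$ has a compactly supported extension with $\|f\|_{H^s(\mathbb R^d)}\le C_{\mathcal X,s}\|f\|_{H^s(\mathcal X)}$.
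- **(F3) Sobolev inequality.** If $2s<d$ and $f\in H^s(\mathbb R^d)$ has compact support, then $\|f\|_{L^{2d/(d-2s)}}\le C_{d,s}|f|_{H^s(\mathbb R^d)}$.
- **(F4) Fourier transform.** With $\mathcal Ff(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$, we have $\int|\omega|^{2s}|\mathcal Ff|^2\,d\omega=C'_{d,s}|f|_{H^s(\mathbb R^d)}^2$. The Hausdorff–Young inequality gives $\|f\|_{L^p}\le\|\mathcal Ff\|_{L^{p/(p-1)}}$ for $f\in L^2$ and $2\le p<\infty$.

## 3 Theoretical Results

Positive constants $c,C$ may change from line to line. They depend only on $d,s,\mathcal X,\eta$, the density bounds in (A2), and the numbers $c_0,C_0$ in (2). In particular, they never depend on $f,M,n$ or $\epsilon$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $B(x,r)$ for the closed Euclidean ball.

### 3.1 Assumptions

- **(A1)** The set $\mathcal X$ is bounded and open, with Lipschitz boundary.
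- **(A2)** The density satisfies $0<g_{\min}\le g\le g_{\max}<\infty$ on $\mathcal X$.
- **(A3)** The kernel $\eta:[0,1]\to[0,\infty)$ is non-increasing, and $\eta(1/2)>0$.

Shi et al. (2025) also assume that $\mathcal X$ is connected and that $g$ and $\eta$ are Lipschitz. We do not need this. Their kernel is defined to be non-increasing in their Section 2.1, and we read "non-decreasing" in their (A3) as a misprint.

### 3.2 Estimation error of PCR-FLE

**Theorem 3.1.** *Assume (A1)–(A3). Let $0<s<1$, $M>0$, $n\ge2$ and $f\in H^s(\mathcal X;M)$. For given $c_0,C_0>0$, suppose that*
$$K=\min\big\{\lfloor (M^2n)^{\frac d{2s+d}}\rfloor\vee1,\ n\big\},\qquad c_0\Big(\frac{\log n}n\Big)^{1/d}\le\epsilon\le C_0K^{-1/d}. \tag{2}$$
*Then*
$$\|\hat f-f\|_n^2\le CR,\qquad R:=\big(M^2(M^2n)^{-\frac{2s}{2s+d}}\wedge1\big)\vee n^{-1}, \tag{3}$$
*with probability at least $1-Cne^{-cn\epsilon^d}-e^{-K}-C\rho$, where*
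$$\rho:=\begin{cases}(K/n)^{2s/(d-2s)},&2s<d,\\ e^{-n/K},&2s\ge d.\end{cases}$$

**Corollary 3.2** (Shi et al., 2025, Theorem 3.1). *In the setting of Theorem 3.1, for $n$ large enough, (3) holds with probability at least*
$$1-Cn^2e^{-cn\epsilon^{d+4}}-Cne^{-cn}-Cne^{-cn\epsilon^d}-e^{-K}. \tag{4}$$
*If $2s\ge d$, every $n\ge2$ is large enough. If $2s<d$, then for each $M_0>0$ a single threshold on $n$ works for all $M\ge M_0$ and all admissible $f$ and $\epsilon$.*

**Remark 3.3.** For fixed $M$, condition (2) forces $n\epsilon^{d+4}\to0$, so (4) is eventually negative. The statistical content therefore lies in Theorem 3.1. The constant $c$ there does not depend on $c_0$. Hence, for fixed $M$ and sufficiently large $c_0$, its probability tends to one throughout the bandwidth range.

**Remark 3.4.** For $n^{-1/2}\le M\le n^{s/d}$, we have $R=M^{2d/(2s+d)}n^{-2s/(2s+d)}$. Shi et al. (2025) also give a minimax lower bound of this order for integrated loss. That is a separate theorem, which we neither use nor reprove.

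### 3.3 Lower bound on the failure probability

**Theorem 3.5.** *Assume (A1)–(A3) and $2s<d$, and let $K$ be as in (2). For each $T\ge1$ there is $c_T>0$, independent of $M,n,\epsilon$, such that whenever $M^2n\ge1$ and $K\le c_Tn$,*
$$\sup_{f\in H^s(\mathcal X;M)}\mathbb P\big(\|\hat f-f\|_n^2>TR\big)\ge c_T\,\rho .$$

**Remark 3.6.** When $2s<d$, the threshold in Corollary 3.2 cannot be independent of $M$. To see this, take
$$K=\lfloor n^{d/(d+5)}\rfloor,\qquad M^2=K^{1+2s/d}/n,\qquad \epsilon=C_0K^{-1/d}.$$
Then (2) holds for large $n$, and $n\epsilon^{d+4}\gtrsim n^{1/(d+5)}$. The failure probability allowed by (4) thus decays faster than every power of $n$. By Theorem 3.5, the worst-case failure probability is at least a constant times $n^{-2s/(d-2s)}$, whatever constant is used in (3).

## 4 Discussion

The fractional rate follows from first-order information about the graph, applied to a smoothed regression function. When $2s<d$, the polynomial failure term comes from the chance that a design point lands on a narrow spike of $f$. Two questions are left open here.

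- Can the same splitting give sharp probability bounds for non-integer $s>1$, where higher powers of $L$ and boundary conditions enter?
- Do these bounds persist when $K$ and $\epsilon$ are chosen from the data?

## A Proof of Theorem 3.1

We establish four auxiliary lemmas and then combine them. Throughout, $h:=K^{-1/d}$, so that $\epsilon\le C_0h\le C_0$. Let $N(x,r)$ be the number of design points in $B(x,r)$. By (F1),
$$\operatorname{vol}(B(x,r)\cap\mathcal X)\asymp r^d\qquad\text{for }x\in\mathcal X,\ 0<r\le5C_0. \tag{5}$$

**Lemma A.1** (Point counts). *There is an event $\Omega$ of probability at least $1-Cne^{-cn\epsilon^d}$ on which*
$$N(x,\epsilon/6)\gtrsim n\epsilon^d\ \text{ for all }x\in\mathcal X,\qquad N(z,2\epsilon)\lesssim n\epsilon^d\ \text{ for all }z\in\mathbb R^d .$$

*Proof.* Fix a maximal $\epsilon/12$-separated subset of $\mathcal X$. It has $\lesssim\epsilon^{-d}\lesssim n$ points. For each of its points $a$, the counts $N(a,\epsilon/12)$ and $N(a,5\epsilon)$ are binomial, with means $\asymp n\epsilon^d$ by (5) and (A2). By Chernoff's inequality and a union bound, all of them are within a factor two of their means, with the stated probability.

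Each ball $B(x,\epsilon/6)$ with $x\in\mathcal X$ contains some $B(a,\epsilon/12)$. Each ball $B(z,2\epsilon)$ that meets $\mathcal X$ lies in some $B(a,5\epsilon)$. ∎

**Lemma A.2** (One eigenvalue). *There is a constant $K_0$ such that, on $\Omega$, we have $\lambda_{K+1}\gtrsim h^{-2}$ whenever $K_0\le K<n$.*

*Proof.* Let $v\in\mathbb R^n$. For $x,y\in\mathcal X$, let $I_x=\{i:X_i\in B(x,\epsilon/6)\}$ and define
$$V(x)=\frac1{|I_x|}\sum_{i\in I_x}v_i,\qquad \Delta(x,y)=\frac1{|I_x||I_y|}\sum_{i\in I_x,\,j\in I_y}(v_i-v_j)^2 .$$
Jensen's inequality gives $(V(x)-V(y))^2\le\Delta(x,y)$.

*Short steps.* Fix $z$ with $|z|\le\epsilon/6$. Every pair $(i,j)\in I_x\times I_{x+z}$ has $|X_i-X_j|\le\epsilon/2$, and hence $w_{ij}\ge\eta(1/2)$. A given pair occurs only for $x\in B(X_i,\epsilon/6)$. Therefore, on $\Omega$,
$$\int_{\mathcal X\cap(\mathcal X-z)}\Delta(x,x+z)\,dx\lesssim\frac{\epsilon^d}{(n\epsilon^d)^2}\sum_{i,j}w_{ij}(v_i-v_j)^2=2\epsilon^2\mathcal E(v). \tag{6}$$
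By (5), each index lies in $I_x$ for a set of $x\in\mathcal X$ of volume $\gtrsim\epsilon^d$. Also $|I_x|\lesssim n\epsilon^d$. Using (6) with $z=0$, we get
$$\|v\|_n^2\lesssim\int_{\mathcal X}\frac1{|I_x|}\sum_{i\in I_x}v_i^2\,dx=\int_{\mathcal X}\Big(V(x)^2+\tfrac12\Delta(x,x)\Big)dx\lesssim\int_{\mathcal X}V^2+\epsilon^2\mathcal E(v). \tag{7}$$

*Choice of $v$.* Tile $\mathbb R^d$ by cubes of volume $\operatorname{vol}(\mathcal X)/K\asymp h^d$. At most $K$ of them are contained in $\mathcal X$. Since $V$ is linear in $v$, we may choose $v\ne0$ in the span of the first $K+1$ eigenvectors such that $V$ has mean zero on each of these cubes.

By (F1) and scaling, there are constants $A,K_0$ such that, for $K\ge K_0$, every set $\Gamma_x\cap B(x,Ah)$ contains a ball whose radius is the diameter of a cube. It then contains a whole cube $Q_x$ of the tiling. By convexity of $\Gamma_x$, all segments from $x$ to $Q_x$ lie in $\mathcal X$. Write $S_z=\{x:[x,x+z]\subset\mathcal X\}$. As $V$ has mean zero on $Q_x$,
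$$V(x)^2\le\frac1{\operatorname{vol}(Q_x)}\int_{Q_x}(V(y)-V(x))^2dy\lesssim h^{-d}\int_{|z|\le Ah}\mathbf 1_{S_z}(x)\,(V(x+z)-V(x))^2dz. \tag{8}$$

*Chaining.* For $|z|\le Ah$, cut $[x,x+z]$ into $m=\lceil6Ah/\epsilon\rceil\lesssim h/\epsilon$ equal steps. Each has length at most $\epsilon/6$. Cauchy–Schwarz, translation of the integration variable and (6) give
$$\int_{S_z}(V(x+z)-V(x))^2dx\le m\sum_{l=0}^{m-1}\int_{S_z}\Delta\Big(x+\frac{l}mz,\ x+\frac{l+1}mz\Big)dx\lesssim m^2\epsilon^2\mathcal E(v)\lesssim h^2\mathcal E(v).$$
Integrating (8) over $\mathcal X$ now yields $\int_{\mathcal X}V^2\lesssim h^2\mathcal E(v)$. By (7) and the choice of $v$,
$$\|v\|_n^2\lesssim h^2\mathcal E(v)\le h^2\lambda_{K+1}\|v\|_n^2. \qquad ∎$$

Next, extend $f$ to $\mathbb R^d$ by (F2). Fix a smooth probability density $\phi$ supported in $B(0,1)$, and put
$$\phi_h=h^{-d}\phi(\cdot/h),\qquad u=\phi_h*f .$$

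**Lemma A.3** (The smooth part). *We have $\|f-u\|_{L^2}^2\lesssim M^2h^{2s}$. On $\Omega$, we also have $\mathcal E(u)\lesssim M^2h^{2s-2}$.*

*Proof.* Let $J(z)=\int_{\mathbb R^d}|f(y)-f(z)|^2|y-z|^{-d-2s}dy$, so that $\int J\lesssim M^2$. Suppose $|x-z|\le2\epsilon$. Then $|y-z|\lesssim h$ for $y\in B(x,h)$. Since $\int\phi_h=1$ and $\int\nabla\phi_h=0$, Cauchy–Schwarz gives
$$|u(x)-f(z)|^2+h^2|\nabla u(x)|^2\lesssim h^{-d}\int_{B(x,h)}|f(y)-f(z)|^2dy\lesssim h^{2s}J(z). \tag{9}$$
Taking $x=z$ and integrating proves the first claim.

If $w_{ij}>0$ and $z\in B(X_i,\epsilon)$, the segment $[X_i,X_j]$ lies in $B(z,2\epsilon)$. Hence (9) gives $(u(X_i)-u(X_j))^2\lesssim\epsilon^2h^{2s-2}J(z)$. Average over $z\in B(X_i,\epsilon)$, sum over the pairs, and use $w_{ij}\le\eta(0)$. On $\Omega$, this yields
$$\mathcal E(u)\lesssim\frac{h^{2s-2}}{(n\epsilon^d)^2}\int N(z,2\epsilon)^2J(z)\,dz\lesssim M^2h^{2s-2}. \qquad ∎$$

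Lemma A.3 and Markov's inequality already give $\|f-u\|_n^2\lesssim M^2h^{2s}/\delta$ with probability at least $1-\delta$. The last lemma serves only to replace this by the sharper probability in Theorem 3.1.

**Lemma A.4** (The rough part). *With probability at least $1-C\rho$, we have $\|f-u\|_n^2\lesssim M^2h^{2s}$.*

*Proof.* The variables $Z_i=(f-u)^2(X_i)/(M^2h^{2s})$ are i.i.d., and $\mathbb EZ_1\lesssim1$ by Lemma A.3 and (A2). We must show that $\mathbb P(\sum_iZ_i>Cn)\le C\rho$.

*Case $2s<d$.* Put $q=d/(d-2s)$, so that $\rho=(K/n)^{q-1}$. By (F3), $\|f-u\|_{L^{2q}}\le2\|f\|_{L^{2q}}\lesssim M$. Thus $\mathbb EZ_1^q\lesssim h^{-2sq}=K^{q-1}$. For some constant $b$, the variables $U_i=\min(Z_i/n,1)$ therefore satisfy
$$n\,\mathbb EU_1\le b,\qquad n\,\mathbb EU_1^q\le b\rho .$$
Let $\theta=\log(1/\rho)/(q+1)\ge0$, so that $\theta^qe^\theta\le e^{(q+1)\theta}=1/\rho$. Considering $\theta U_i\le1$ and $\theta U_i>1$ separately, we find
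$$e^{\theta U_i}\le1+2\theta U_i+e^\theta(\theta U_i)^q\le1+2\theta U_i+U_i^q/\rho .$$
By independence, $\mathbb E\exp(\theta\sum_iU_i)\le e^{2b\theta+b}$, and so $\mathbb P(\sum_iU_i>2b+q+1)\le e^b\rho$. Finally, $Z_i=nU_i$ for all $i$, except on an event of probability at most $n\,\mathbb P(U_1=1)\le b\rho$.

*Case $2s\ge d$.* Here $d=1$, $s\ge1/2$ and $h=1/K$. Put $\mu(t)=\min(1,|t|^{-1/2})$. Since $|1-\mathcal F\phi(t)|\lesssim\min(|t|,1)\le|t|^s\mu(t)$,
$$|\mathcal F(f-u)(\omega)|\lesssim h^s\,|\omega|^s|\mathcal Ff(\omega)|\;\mu(h\omega).$$
For an integer $k\ge2$, direct integration gives $\int\mu(h\omega)^{2k/(k-1)}d\omega=2kK$. By (F4) and Hölder's inequality,
$$\|f-u\|_{L^{2k}}\le CMh^s(2kK)^{(k-1)/(2k)},$$
with $C$ independent of $k$. Hence, for some constant $b$, we have $\mathbb EZ_1^k\le(bk)^kK^{k-1}$ for all $k\ge1$. Take $\theta=1/(2ebK)$. Since $k^k\le e^kk!$,
$$\mathbb Ee^{\theta Z_1}\le1+K^{-1}\sum_{k\ge1}2^{-k}\le e^{1/K}.$$
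It follows that $\mathbb P(\sum_iZ_i>4ebn)\le e^{-2n/K}e^{n/K}=\rho$. ∎

**Proof of Theorem 3.1.** By orthogonality,
$$\|\hat f-f\|_n^2=\|(I-\Pi)f\|_n^2+\|\Pi\xi\|_n^2. \tag{10}$$
Given the design, $n\|\Pi\xi\|_n^2$ is $\chi^2_K$. Since $\mathbb Ee^{\chi_K^2/4}=2^{K/2}$, the last term of (10) is at most $6K/n$, except with probability at most $2^{K/2}e^{-3K/2}\le e^{-K}$.

Write $\kappa=(M^2n)^{d/(2s+d)}$. Then $M^2=\kappa^{1+2s/d}/n$ and $nR=(\kappa\wedge n)\vee1$. Thus $K=\lfloor nR\rfloor$, and
$$K/n\le R\le2K/n. \tag{11}$$
If $K=n$, the first term of (10) vanishes and we are done. Otherwise $\kappa\le2K$, so $M^2h^{2s}\le8K/n$.

We work on the intersection of $\Omega$ with the event of Lemma A.4. If $K\ge K_0$, then (1) and Lemmas A.2 and A.3 give
$$\|(I-\Pi)u\|_n^2\le\mathcal E(u)/\lambda_{K+1}\lesssim M^2h^{2s}.$$
If $K<K_0$, then $h\asymp1$, and the same bound follows from $\|(I-\Pi)u\|_n\le\|u\|_{L^\infty}\le\|\phi_h\|_{L^2}\|f\|_{L^2}\lesssim M$. In both cases,
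$$\|(I-\Pi)f\|_n^2\le2\|f-u\|_n^2+2\|(I-\Pi)u\|_n^2\lesssim M^2h^{2s}\lesssim K/n .$$
Together with (10) and (11), this proves (3). The three exceptional events have total probability at most $Cne^{-cn\epsilon^d}+C\rho+e^{-K}$. ∎

**Proof of Corollary 3.2.** It suffices to absorb $C\rho$ into the terms of (4). If $2s\ge d$, then (2) gives $\rho=e^{-n/K}\le\exp(-n\epsilon^d/C_0^d)$ for every $n$.

If $2s<d$ and $M\ge M_0$, then $K\ge\frac12\min\{(M_0^2n)^{d/(2s+d)},n\}$. Hence $n\epsilon^{d+4}\lesssim nK^{-(d+4)/d}\to0$, uniformly in $M\ge M_0$ and in $\epsilon$. For large $n$, we conclude that $\rho\le1\le n^2e^{-cn\epsilon^{d+4}}$. ∎

## B Proof of Theorem 3.5

Fix a smooth function $\psi$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. For $a\in\mathbb R^d$ and $0<r\le1$, define
$$f_a(x)=\sqrt{6TK}\;\psi\big((x-a)/r\big).$$
By scaling, $\|f_a\|_{H^s(\mathcal X)}^2\le C_\psi TKr^{d-2s}$ for a constant $C_\psi\ge1$. Choose $r$ by
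$$r^{d-2s}=\frac{K^{2s/d}}{C_\psi Tn}\le1,\qquad\text{so that}\qquad nr^d=(C_\psi T)^{-d/(d-2s)}\rho .$$
Since $M^2n\ge1$, we have $K\le(M^2n)^{d/(2s+d)}$, that is, $M^2\ge K^{1+2s/d}/n$. Thus $f_a\in H^s(\mathcal X;M)$ for every $a$.

Call an index $i$ *good* if $\Pi_{ii}\le1/2$ and no other design point lies in $B(X_i,3r)$. This depends only on the design. The diagonal entries of $\Pi$ are nonnegative and sum to $K$, so at most $2K$ indices fail the first condition. The expected number that fail the second is at most $Cn^2r^d\le Cn\rho$. If $K/n$ is small enough, the expected number of good indices is therefore at least $n/2$.

If $i$ is good and $a\in B(X_i,r)$, the vector of values of $f_a$ is $\sqrt{6TK}$ times the $i$-th coordinate vector. By (10) and (11), the error when $f=f_a$ is at least
$$\frac{6TK(1-\Pi_{ii})}n\ge\frac{3TK}n>TR .$$
The balls $B(X_i,r)$ with $i$ good are disjoint and lie in the fixed bounded set $\mathcal X'=\mathcal X+B(0,1)$. Fubini's theorem gives
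$$\int_{\mathcal X'}\mathbb P_{f_a}\big(\|\hat f-f_a\|_n^2>TR\big)\,da\ge\frac n2\operatorname{vol}(B(0,r))\gtrsim T^{-d/(d-2s)}\rho .$$
For some $a\in\mathcal X'$, the integrand is therefore at least $c_T\rho$. ∎
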